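# The Limits of Collective Gradient Divergence Scheduling: Tight Worst-Case Approximation Thresholds for Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning (FL), FedCGD schedules devices by minimizing a sampling term plus the collective gradient divergence (CGD) of the group, or its label-based surrogate, the weighted earth moving distance (WEMD). It relies on the divergences of complementary devices cancelling. We determine how much cancellation an efficient scheduler can guarantee in the worst case, when the gradient dimension and the number of classes are part of the input. For CGD, it is NP-hard to beat uniformly random scheduling by any constant factor, even when a group with zero divergence exists. With equal aggregation weights, the approximation threshold of the scheduling problem is exactly $1+\zeta\sqrt b/\sigma$, where $\zeta$ bounds the individual divergences and $\sigma^2/b$ is the mini-batch variance. For WEMD, a fraction $1-1/e$ of the cancellation in any feasible group can be recovered, up to an arbitrarily small additive error, and recovering more is NP-hard. With unit class weights and individual WEMD $t$, our running time has exponent $O(1/t)$ at fixed relative accuracy. Under randomized Gap-ETH, exponent $\Omega(1/t)$ is needed to recover any constant fraction.

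## I. Introduction

Federated learning trains a shared model on data that remain on the devices. In a wireless network, only some devices can upload before the round deadline. When their data are heterogeneous, the choice of these devices determines how far the aggregated update deviates from the centralized one.

Chen, Yan, Sun, Zhou and Niu [1] argue that this deviation is a collective quantity, since two badly skewed devices may form a well-balanced pair. They formulate the resulting scheduling problem, show that solving it exactly is NP-hard, and propose greedy scheduling (GS) and fix-sum coordinate descent (FSCD). These heuristics have relative errors of 5.16% and 0.19% in their simulations, but no approximation guarantee.

The collective view helps only if complementary devices can be *found*. We determine the best guarantees available to any efficient scheduler. All results concern the worst case, with the dimension and the number of classes allowed to grow. The algorithms use equal aggregation weights and allow arbitrary bandwidth demands. Our contributions are the following.

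(1) For CGD, random scheduling cannot be improved upon. On instances whose devices average to the global gradient, it is NP-hard to beat its root-mean-square divergence by any constant factor, even if a perfectly balanced group exists. This persists under nonnegative reweighting, and for the training loss after any fixed number of rounds with exact gradients.

(2) A deterministic algorithm matches this bound. Unless P = NP, the approximation threshold for the sum of the two CGD levels is $1+\zeta\sqrt b/\sigma$.

(3) For WEMD, we give an algorithm that recovers a fraction $1-1/e$ of the cancellation in any feasible group, up to an arbitrarily small additive error. Feige's coverage theorem implies that this fraction is optimal.

(4) Mild heterogeneity is harder to cancel than severe heterogeneity. With unit class weights and individual WEMD $t\to0$, recovering any fixed fraction in $(0,1-1/e)$ takes time $N^{\Theta(1/t)}$ on inputs of length $N$. The lower bound assumes randomized Gap-ETH.

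Section II reviews earlier work, and Section III gives the model. Section IV proves the lower bounds, and Section V gives the matching algorithms. Section VI compares GS and FSCD with these limits, and Section VII concludes.

## II. Related Work

In [1]–[3], selecting a class-balanced group is shown to be NP-hard. These results exclude exact solutions but do not determine an approximation threshold.

Maurey's sampling argument [4] approximates a point in the convex hull of unit vectors within $1/\sqrt k$ by an average of $k$ of them. Algorithmic uses appear in [5], [6]. The lower bounds of [6] concern instances in which no better sparse average exists. Ref. [7] gives the sharp existence bound for $k$-subsets in fixed dimension. Our hard instances have an *exact* sparse representation, and the obstacle is finding it.

Hardness of this kind is known for sparse regression [8] and, up to a constant factor, for discrepancy [9]. Neither identifies the sampling bound, with constant one, as the threshold. The Small-Set Expansion Hypothesis [10], applied to signed incidence vectors, gives this constant for groups of one size, without an exactly balanced group. Theorem 1 needs only P ≠ NP, has an exactly balanced group, and covers all nonnegative weights.

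Our reductions follow the label-cover approach of Feige [11] and use parallel repetition [12]. Weighted soundness as in Lemma 2 is in the spirit of Dinur and Steurer [13]. Lemma 1(ii) adapts the agreement constructions of Dinur and Manurangsi [14] and Manurangsi [15]. We include a short proof of the form needed here.

The algorithms use iterated rounding with variance control [16], pipage rounding [17], and guessing an average from a small sample [5]. Guarantees for a submodular plus a linear function appear in [18]. They do not apply directly, because the cancellation in a group is not submodular: a device can be useless alone and valuable next to its complement. The additional step here is that the *deficits* of a group can be guessed from a small sample, after which its *surpluses* form a coverage problem.

## III. System Model

### A. Scheduling Problems

We use the scheduling step of [1]. Device $v\in\{1,\dots,V\}$ needs bandwidth $B_v>0$. A nonempty group $\Pi$ is *feasible* if $\sum_{v\in\Pi}B_v\le B$. An instance is *uniform with budget $k$* if all $B_v=1$ and $B=k$.

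Let $g_v=\nabla f_v(w)-\nabla F(w)$ be the difference between the local and global gradients, and let $\zeta=\max_v\|g_v\|$. Let $(p_{v,c})_{c\le C}$ and $(p_c)_{c\le C}$ be the local and global label distributions. The class weights are $G_c\ge0$, with $G=\max_cG_c$. The CGD and the WEMD of a group are

$$\Delta(\Pi)=\Big\|\frac1{|\Pi|}\sum_{v\in\Pi}g_v\Big\|,\qquad W(\Pi)=\sum_{c=1}^CG_c\Big|\frac1{|\Pi|}\sum_{v\in\Pi}p_{v,c}-p_c\Big|.$$

Put $\lambda=\sigma/\sqrt b$, where $\sigma^2$ bounds the per-sample gradient variance and $b$ is the batch size. The two problems of [1], both over feasible groups, are

$$\mathbf{PG}:\ \min_\Pi\ \frac{\lambda}{\sqrt{|\Pi|}}+\Delta(\Pi),\qquad\qquad \mathbf{P1}:\ \min_\Pi\ \frac{\lambda}{\sqrt{|\Pi|}}+W(\Pi).$$

In **PG** the scheduler is given all the $g_v$, which only strengthens the lower bounds. To measure cancellation in **P1**, define the average individual WEMD and the *collective gain*:

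$$I(\Pi)=\frac1{|\Pi|}\sum_{v\in\Pi}W(\{v\}),\qquad \Gamma(\Pi)=I(\Pi)-W(\Pi)\ge0 .$$

### B. Computational Model

Inputs are rational and have length $N$. The following standard hypothesis [19] is used only in Lemma 1(ii) and Theorem 2(ii).

**Assumption 1** (Randomized Gap-ETH, bounded-occurrence form). There are constants $\gamma,c_0,d_0>0$ with the following property. Consider 3-CNF formulas with $n$ clauses, each variable occurring in at most $d_0$ clauses. No bounded-error algorithm with running time $O(2^{c_0n})$ distinguishes satisfiable formulas from those in which at most $(1-\gamma)n$ clauses can be satisfied.

## IV. Hardness Analysis

We first construct vectors that can cancel only by solving a constraint satisfaction problem. They are then used as gradient divergences and as label deviations.

### A. From Agreement Games to Devices

An *agreement game* consists of a regular bipartite multigraph on $k$ *slots*, with $k/2$ on each side, and a label set $\Sigma$. Each edge $E=(u,u')$ carries maps $\pi_{E,u},\pi_{E,u'}$ from labels to *answers*. A labeling $(a_u)$ satisfies $E$ if $\pi_{E,u}(a_u)=\pi_{E,u'}(a_{u'})$. The *value* is the largest fraction of edges satisfied by one labeling.

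The game is *$\delta$-mixing* if, for a uniform edge $(u,u')$ and all $x,y\ge0$,

$$\mathbb E[x_uy_{u'}]\le\mathbb E[x_u]\,\mathbb E[y_{u'}]+\delta\sqrt{\mathbb E[x_u^2]\,\mathbb E[y_{u'}^2]}.$$

A game on the complete bipartite graph is $\delta$-mixing for every $\delta>0$.

**Lemma 1.** *Fix $\delta\in(0,1)$, and consider distinguishing games of value $1$ from games of value at most $\delta^3$.*

*(i) On $\delta$-mixing games, this is NP-hard.*

*(ii) Under Assumption 1, there is $c_1>0$ such that, for every sufficiently large even $k$, this cannot be done in randomized time $O(|\Sigma|^{c_1k})$ on the complete bipartite graph with $k$ slots.*

*Proof.* See Appendix A. ∎

Fix a prime $R\ge1/\delta$. Encode the answers on each edge as distinct vectors in $\mathbb F_R^q$, where $R^q\le2R|\Sigma|$. A *test* is a pair $(E,z)$ with $z\in\mathbb F_R^q$. Every slot belongs to the same number $M$ of tests, so there are $Mk/2$ tests. Each test has $R$ coordinates, indexed by $\mathbb F_R$.

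Create a device $v=(u,a,i)$ for each slot $u$, label $a$ and shift $i\in\mathbb F_R$. In each test $(E,z)$ containing $u$, its vector $\xi_v$ has one nonzero entry, at position
$$\langle z,\pi_{E,u}(a)\rangle+i .$$
This entry is $+1$ for a left slot and $-1$ for a right slot. All other entries are zero. Three facts follow directly:

- $\|\xi_v\|^2=\|\xi_v\|_1=M$.
- $\sum_v\xi_v=0$, since the shifts give each coordinate $|\Sigma|$ entries of each sign.
- If $(a_u)$ satisfies every edge, the vectors of the $k$ devices $(u,a_u,0)$ sum to zero.

For weights $\alpha_v\ge0$, write $\sum_v\alpha_v\xi_v=P-Q$, where $P\ge0$ collects the left devices and $Q\ge0$ the right devices. Let $m_u$ be the total weight in slot $u$.

**Lemma 2.** *If the game is $\delta$-mixing and has value at most $\delta^3$, then*
$$\langle P,Q\rangle\le3\delta M\sum_um_u^2 .$$

*Proof.* See Appendix B. ∎

### B. Gradient Divergence: Random Scheduling Cannot Be Beaten

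**Theorem 1.** *Fix $\epsilon\in(0,1)$ and $L\ge1$. Consider uniform instances with budget $k$ in which $\sum_vg_v=0$ and all $\|g_v\|=\zeta$. It is NP-hard to distinguish the following cases.*

*(Y) Some group of $k$ devices has $\Delta=0$.*

*(N) Every $\alpha\ge0$ with at most $Lk$ nonzero entries satisfies*
$$\Big\|\sum_v\alpha_vg_v\Big\|^2\ge(1-\epsilon)\,\zeta^2\sum_v\alpha_v^2. \tag{1}$$

*Proof.* Apply Lemma 1(i) with $\delta\le\epsilon/(14L)$. Choose a rational $\theta$ with $6\delta M\le\theta^2\le7\delta M$. For a device $v$ in slot $u$, append $k$ coordinates and put

$$g_v=\big(\xi_v,\ \theta(\mathbf 1_u-\tfrac1k\mathbf 1)\big),$$

where $\mathbf 1_u$ is the $u$-th unit vector and $\mathbf 1$ is the all-ones vector. All squared norms equal $\zeta^2=M+\theta^2(1-1/k)\le(1+7\delta)M$.

The new coordinates cancel in any group with equally many devices in each slot. Hence $\sum_vg_v=0$, and a game of value $1$ gives (Y).

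Suppose the value is at most $\delta^3$. Vectors on the same side have nonnegative inner products, so $\|P\|^2+\|Q\|^2\ge M\sum_v\alpha_v^2$. By Lemma 2,

$$\begin{aligned}\Big\|\sum_v\alpha_vg_v\Big\|^2&=\|P\|^2+\|Q\|^2-2\langle P,Q\rangle+\theta^2\sum_um_u^2-\frac{\theta^2}k\Big(\sum_v\alpha_v\Big)^2\\&\ge M\sum_v\alpha_v^2-\frac{7\delta M}k\Big(\sum_v\alpha_v\Big)^2\\&\ge(1-7\delta L)M\sum_v\alpha_v^2 .\end{aligned}$$

The last step is Cauchy–Schwarz on the support of $\alpha$. Since $(1-7\delta L)/(1+7\delta)\ge1-\epsilon$, we obtain (1). ∎

**Remark 1.** On these instances, a uniformly random group of $n$ devices has
$$\mathbb E\Delta^2=\frac{\zeta^2}n\cdot\frac{V-n}{V-1}\le\frac{\zeta^2}n.$$
In case (N), every group of $n\le Lk$ devices has $\Delta^2\ge(1-\epsilon)\zeta^2/n$, under any convex aggregation weights. A polynomial-time scheduler that went below this value whenever (Y) holds would therefore prove P = NP.

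The obstruction also applies to the training loss.

**Corollary 1.** *Fix $J\ge1$ and $\epsilon\in(0,1)$. Consider $J$ rounds of federated averaging on $f_v(w)=\frac12\|w+g_v\|^2$ from a given initial model, where $\sum_vg_v=0$, all $\|g_v\|=\zeta$, and $F=\frac1V\sum_vf_v$. Each round may use at most $k$ devices, any convex aggregation weights, and any number of exact local steps with learning rates in $[0,1]$. It is NP-hard to distinguish tasks in which one round can reach the minimizer from tasks in which every run ends with*
$$F(w^{(J)})-\min F\ge(1-\epsilon)\frac{\zeta^2}{2Jk}.$$
*On both kinds of task, uniformly random scheduling achieves expected excess loss at most $\zeta^2/(2Jk)$.*

*Proof.* Use Theorem 1 with $L=J$ and $\epsilon/2$. Place $w^{(0)}$ along one extra coordinate, with $Y=\|w^{(0)}\|^2\ge2\zeta^2/\epsilon$. The excess loss is $\|w\|^2/2$. In case (Y), one step with learning rate $1$ on the balanced group reaches $0$.

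Every $w^{(J)}$ is a convex combination of $w^{(0)}$ and at most $Jk$ of the points $-g_v$. In case (N), with $X=(1-\epsilon/2)\zeta^2/(Jk)$, it follows that
$$\|w^{(J)}\|^2\ge\min_\beta\,[\beta^2Y+(1-\beta)^2X]=\frac X{1+X/Y}\ge(1-\epsilon)\frac{\zeta^2}{Jk}.$$

For random scheduling, use one local step with learning rate $1/j$ in round $j$. Then $-w^{(J)}$ is the average of $J$ independent centered group means, and Remark 1 applies. ∎

### C. WEMD: Mild Heterogeneity Is Harder to Cancel

**Theorem 2.** *Fix $\epsilon>0$. Consider uniform instances with budget $k$ in which all $G_c=1$ and all $W(\{v\})=t$. Call an instance balanced if some group of $k$ devices has $W=0$.*

*(i) For every rational $t\in(0,1]$, it is NP-hard to distinguish balanced instances from those in which every feasible group has $W\ge(1/e-\epsilon)t$.*

*(ii) Under Assumption 1, there is $c=c(\epsilon)>0$ such that the following holds for every sufficiently small rational $t>0$. No randomized algorithm with running time $O(N^{c/t})$ distinguishes balanced instances from those in which every feasible group has $W\ge(1-\epsilon)t$.*

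*Proof.* See Appendix C. Part (i) is a direct consequence of [11]. ∎

A group of $k$ devices also minimizes the sampling term. Both gaps therefore hold as additive gaps for **P1**, for every $\sigma$ and $b$.

## V. Optimal Scheduling Algorithms

Both algorithms fix the group size $k$, and hence the sampling term, and are run for every feasible $k$. They round a point of
$$\mathcal X_k=\Big\{x\in[0,1]^V:\ \sum_vx_v=k,\ \sum_vB_vx_v\le B\Big\}.$$
We use that rational convex quadratic programs can be solved exactly in polynomial time [20].

### A. Algorithm for PG

Let $\Delta_k$ be the least CGD of a feasible group of size $k$.

**Theorem 3.** *A deterministic polynomial-time algorithm returns a feasible group $\Pi$ of size $k$ with*
$$\Delta(\Pi)\le\sqrt{\Delta_k^2+\zeta^2/k}+4\zeta k^{-3/4}.$$

*Proof.* Put $m=\lceil k^{1/4}\rceil+2$ and $\beta=m/(m-2)$. Define
$$\Phi(x)=\Big\|\sum_vx_vg_v\Big\|^2+\beta\zeta^2\sum_vx_v(1-x_v).$$
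Start from a minimizer of $\|\sum_vx_vg_v\|^2$ over $\mathcal X_k$. There, $\Phi(x)\le k^2\Delta_k^2+\beta\zeta^2k$.

While $x$ has at least $m$ fractional coordinates, select $m$ of them. The vectors $y$ supported on these coordinates with $\sum_vy_v=\sum_vB_vy_v=0$ form a space of dimension at least $m-2$. Over an orthogonal basis of this space, the ratios $\|\sum_vy_vg_v\|^2/\|y\|^2$ sum to at most $m\zeta^2$. One basis vector thus has ratio at most $\beta\zeta^2$, so $\Phi$ is concave along it.

Move along this direction to the better endpoint in the cube. Another coordinate becomes integral, and $\Phi$ does not increase. The direction depends only on the input and the selected coordinates, so each of the at most $V$ steps adds polynomially many bits.

At the end, at most $m-1\le3k^{1/4}$ fractional coordinates remain, and their sum is an integer $s$. Set the $s$ of them with least bandwidth to one and the others to zero. This preserves the size and does not increase the bandwidth. Hence
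$$\Delta(\Pi)\le\sqrt{\Delta_k^2+\beta\zeta^2/k}+3\zeta k^{-3/4}.$$
The claim follows from $\sqrt\beta-1\le k^{-1/4}$. ∎

**Corollary 2.** *Fix $\kappa>\epsilon>0$. On instances with $\zeta\sqrt b/\sigma\le\kappa$, **PG** has a polynomial-time $(1+\kappa+\epsilon)$-approximation. It has no polynomial-time $(1+\kappa-\epsilon)$-approximation unless P = NP.*

*Proof.* Enumerate all groups of size at most $(4\kappa/\epsilon)^4$. For larger $k$, Theorem 3 gives objective at most $\Delta_k+(1+\kappa+\epsilon)\lambda/\sqrt k$.

For hardness, apply Theorem 1 with a small $\epsilon'$, and choose $\lambda$ with $(1-\epsilon')\kappa\le\zeta/\lambda\le\kappa$. The optimum is $\lambda/\sqrt k$ in case (Y), and at least $(1+(1-\epsilon')^2\kappa)\lambda/\sqrt k$ in case (N). ∎

**Remark 2.** The experiments of [1] suggest $G/\sigma$ as an indicator of when device-level divergence matters. Its gradient-level analogue $\zeta\sqrt b/\sigma$ is exactly the relative error that efficient scheduling must accept in the worst case.

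### B. Algorithm for P1

Split each deviation into a deficit and a surplus,
$$d_{v,c}=\frac{G_c}k(p_c-p_{v,c})_+,\qquad s_{v,c}=\frac{G_c}k(p_{v,c}-p_c)_+ .$$
Put $D(x)=\sum_vx_vd_v$ and $S(x)=\sum_vx_vs_v$. At the indicator of a group of size $k$,
$$W=\|S-D\|_1,\qquad I=\sum_c(S_c+D_c),\qquad\Gamma=2\sum_c\min(S_c,D_c).$$

A surplus can be concentrated on a rare class. Deficits, however, obey $d_{v,c}\le\omega_c/k$, where $\omega_c=G_cp_c$. A small sample from a group therefore estimates its total deficit.

Fix rational $\epsilon,t\in(0,1]$. Let $r=\lceil16/(\epsilon^2t)\rceil$ and $\theta=\epsilon r/6$, and choose a rational $\rho\in[1-1/e-\epsilon/4,\ 1-1/e]$. Write $\|y\|_\omega^2=\sum_{c:\omega_c>0}y_c^2/\omega_c$. For a guessed deficit vector $A$, put $z_{v,c}=\min(1,s_{v,c}/A_c)$, with $z_{v,c}=0$ if $A_c=0$. Define

$$\begin{aligned}\Psi(x)={}&\sum_c\Big[S_c(x)+A_c-2\rho A_c\min\Big(1,\sum_vz_{v,c}x_v\Big)\Big]\\&+\frac\theta2\Big[\|D(x)-A\|_\omega^2+\sum_vx_v\|d_v\|_\omega^2\Big]+\frac G{2\theta},\\[4pt]
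\Phi(x)={}&\sum_c\Big[S_c(x)-A_c+2A_c\prod_v(1-z_{v,c}x_v)\Big]\\&+\frac\theta2\Big[\|D(x)-A\|_\omega^2+\sum_vx_v(1-x_v)\|d_v\|_\omega^2\Big]+\frac G{2\theta}.\end{aligned}$$

**Algorithm 1: Deficit-Guessing Scheduling**

1. If $k\le r$, enumerate the feasible groups of size $k$ and return the best.
2. Order the devices by nonincreasing bandwidth.
3. For each tuple $(v_1,\dots,v_r)$ of devices, set $A=\frac kr\sum_id_{v_i}$ and do the following.
   - a. Minimize the convex function $\Psi$ over $\mathcal X_k$.
   - b. While $x$ is fractional, take its first two fractional coordinates $u,v$. Move along $\mathbf 1_u-\mathbf 1_v$ to the endpoint in the cube with smaller $\Phi$.
   - c. If the last unscheduled device comes after the first scheduled device, exchange them.
4. Return the group with the least WEMD.

**Theorem 4.** *Algorithm 1 runs in time $N^{O(1/(\epsilon^2t))}$ and returns a feasible group $\Pi$ of size $k$. For every feasible group $\Pi^*$ of size $k$,*
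$$W(\Pi)\le I(\Pi^*)-\Big(1-\frac1e\Big)\Gamma(\Pi^*)+\epsilon\max\{I(\Pi^*),\,tG\}.$$

*Proof.* See Appendix D. ∎

On the balanced instances of Theorem 2, this gives $W\le(1/e+\epsilon)t$. Thus both the constant $1-1/e$ and the order $1/t$ of the exponent are optimal, under the respective assumptions of that theorem.

## VI. Comparison with the FedCGD Heuristics

FSCD exchanges one scheduled device for an unscheduled one until no exchange helps. If it is applied to the CGD itself and bandwidth demands are equal, its local optima already attain the threshold of Corollary 2 as $k\to\infty$.

**Proposition 1.** *In a uniform instance, a feasible group $\Pi$ of size $k$ whose CGD cannot be reduced by one exchange satisfies $\Delta(\Pi)\le\Delta_k+\zeta\sqrt{k+1}/k$.*

*Proof.* See Appendix E. ∎

On the WEMD, where [1] applies them, both heuristics can miss almost all of the collective gain. Take even $k$, four equally likely classes, $G_c=1$ and $B=k+\frac12$, with the following devices.

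| Type | Number | Label distribution | Bandwidth | Individual WEMD |
|---|---|---|---|---|
| 1 | $k$ | $(0.49,\,0.01,\,0.25,\,0.25)$ | $1$ | $0.48$ |
| 2 | $k/2$ | $(0.25,\,0.25,\,0.5,\,0)$ | $1+\frac1{2k}$ | $0.5$ |
| 3 | $k/2$ | $(0.25,\,0.25,\,0,\,0.5)$ | $1+\frac1{2k}$ | $0.5$ |

Feasible groups have at most $k$ devices, and types 2 and 3 together form a feasible group with $W=0$. GS starts from the least skewed device and FSCD from the cheapest devices, so both start with type 1. Adding or exchanging in one device of another type increases the WEMD.

Both heuristics therefore return $W=0.48$, while Theorem 4 with $t=\frac12$ and $\epsilon=0.01$ guarantees $W<0.19$. Moving $(0.49,0.01)$ toward $(0.5,0)$ makes the share of the gain they recover arbitrarily small.

**Remark 3.** The lower bounds need many classes. The linear relaxation of $W$ over $\mathcal X_k$ has a minimizer with at most $C+2$ fractional coordinates. Rounding these as in the last step of Theorem 3 adds at most $G(C+2)/k$. Our results are thus consistent with good empirical performance on tasks with few classes.

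## VII. Conclusion

We have determined the worst-case limits of efficient collective scheduling. For gradient divergence, the approximation threshold is $1+\zeta\sqrt b/\sigma$, and even the existence of a perfectly complementary group does not let an efficient scheduler beat random selection. For WEMD, the recoverable share of the collective gain is $1-1/e$, up to an arbitrarily small additive error. Under randomized Gap-ETH, the running-time exponent needed to recover a constant share is inversely proportional to the individual heterogeneity.

## Appendix A: Proof of Lemma 1

**Part (i).** We use two published results.

- The PCP theorem, in the 3SAT-5 form of [11], makes it NP-hard to distinguish value $1$ from value at most $1-\gamma_0$ for biregular clause–variable games. Here $\gamma_0>0$ is absolute.
- By [12], the $r$-fold parallel repetition of a game of value at most $1-\gamma'$ has value at most $e^{-c'r}$. Here $c'>0$ depends only on $\gamma'$ and the alphabet sizes.

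We may assume that $1/\delta$ is an integer. Duplicate slots and labels so that the two sides have equal size and the same label set, joining all copies of adjacent slots. This preserves the value, as is seen by reading each slot's label from a random copy.

Form a new game as follows. With probability $\delta$, ask a uniform edge. Otherwise, ask an independent uniform pair of slots. A pair carries its original constraint if it is an edge, and constant equal answers otherwise. The value is $1$ or at most $1-\delta\gamma_0$. The averaging operator of this pair distribution has top singular value $1$, on constants, and all other singular values at most $\delta$.

Repeat the game a constant number of times, so that the lower value is at most $\delta^3$. Singular values of a tensor power are products of singular values, so the repeated game is $\delta$-mixing. Its marginals are uniform and its probabilities have a polynomially bounded common denominator. It is therefore represented by a regular multigraph of polynomial size.

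**Part (ii).** Take a formula as in Assumption 1, with $k$ fixed and $n\to\infty$. Each clause picks $K$ left slots and $K$ right slots, independently and uniformly. The constant $K$ will depend only on $\delta,\gamma,d_0$.

A slot *holds* the clauses that picked it, together with their variables. Its labels are the assignments to these variables that satisfy these clauses. If a slot has no label, we report that the formula is unsatisfiable. On each left–right pair, the answers are the restrictions to the common variables. A satisfiable formula gives value $1$.

With probability $1-o(1)$, each slot holds at most $4Kn/k$ clauses. After duplicating labels, we may take $|\Sigma|=2^{\lceil12Kn/k\rceil}$.

For soundness, first fix any bipartite graph $H$ on the slots with density at least $\nu=\delta^3$. Put $\eta=\gamma/(12d_0)$. Call an ordered pair of left slots, possibly equal, *weak* if fewer than a fraction $\eta\nu^2/2$ of the right slots are common neighbors in $H$.

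Let $U$ be the neighborhood of a uniform right slot. Let $\mu$ be the fraction of left slots in $U$, and let $\mu'$ be the fraction of all ordered left pairs that are weak and lie in $U^2$. Then
$$\mathbb E[\mu^2-\mu'/\eta]\ge\nu^2-\nu^2/2.$$
We can thus fix a set $U$, depending only on $H$, with $\mu\ge\nu/2$ and with at most a fraction $\eta$ of its pairs weak.

The *leader* of a clause is its first left pick in $U$, if there is one. Call a clause *good* if it has a leader and, for each other clause sharing a variable with it, both of the following hold:

- the other clause has a leader;
- some right pick of the first clause is a common $H$-neighbor of the two leaders.

Given that they exist, leaders of distinct clauses are independent and uniform on $U$. A clause therefore fails to be good with probability at most
$$(3d_0+1)(1-\nu/2)^K+3d_0\big[\eta+(1-\eta\nu^2/2)^K\big].$$
Choose $K$ so that this is at most $\gamma/2$.

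Changing the picks of one clause affects at most $3d_0+1$ clauses. Apply McDiarmid's inequality and a union bound over the at most $2^{k^2}$ graphs $H$. With probability $1-o(1)$, every such $H$ has more than $(1-\gamma)n$ good clauses.

On this event, suppose a labeling satisfies a fraction at least $\nu$ of the edges, and let $H$ consist of those edges. If two good clauses share a variable, their leaders agree on it, because both agree with a right slot that holds it. The leaders' labels thus define one assignment satisfying all good clauses. Consequently, formulas with at most $(1-\gamma)n$ satisfiable clauses give value below $\delta^3$.

The reduction takes time $\mathrm{poly}(n)|\Sigma|^{O(1)}$, with an absolute exponent. For $c_1=c_0/(24K)$ and large $k$, an $O(|\Sigma|^{c_1k})$ algorithm would contradict Assumption 1. ∎

## Appendix B: Proof of Lemma 2

In each slot $u$, independently choose device $v$ with probability $\alpha_v/m_u$, choosing arbitrarily if $m_u=0$. For a uniform test with endpoints $u,u'$,
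$$\langle P,Q\rangle=\frac{Mk}2\,\mathbb E\big[m_um_{u'}\mathbf 1\{\text{the two chosen devices use the same position}\}\big].$$

Fix the chosen devices. Their labels satisfy at most a fraction $\delta^3$ of the edges. Put $X^2=\mathbb E\,m_u^2$ and $Y^2=\mathbb E\,m_{u'}^2$. Each edge is of at least one of the following four kinds.

- *Unsatisfied edges.* The positions coincide with probability $1/R\le\delta$ over $z$. By Cauchy–Schwarz, these contribute at most $\delta XY$ to the expectation.
- *Edges with $m_u>X/\delta$.* Since $\mathbb E[m_u\mathbf 1\{m_u>X/\delta\}]\le\delta X$, mixing bounds their contribution by $2\delta XY$.
- *Edges with $m_{u'}>Y/\delta$.* By symmetry, these contribute at most $2\delta XY$.
- *The remaining satisfied edges.* These contribute at most $\delta^3\cdot XY/\delta^2$.

The total is at most $6\delta XY$. The lemma follows from $XY\le(X^2+Y^2)/2=\frac1k\sum_um_u^2$. ∎

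## Appendix C: Proof of Theorem 2

**Part (i).** We use Feige's theorem [11, Theorem 5.3], whose construction has sets of equal size. Given $k\ge2$ and subsets of $\{1,\dots,C\}$, each of size $C/k$, it is NP-hard to distinguish two cases. Either some $k$ sets partition the ground set, or any $k$ sets leave a fraction at least $1/e-\epsilon$ uncovered.

Let the global distribution be uniform, and put $\theta=t/(2-2/k)\le1$. Create one device for each set. Its distribution mixes the uniform distribution on that set, with weight $\theta$, and the global distribution, with weight $1-\theta$. Its WEMD is $2\theta(1-1/k)=t$.

A partition gives $W=0$. In the other case, every feasible group has deficit $\theta/C$ on each uncovered class. The WEMD is twice the total deficit, so it is at least $(1/e-\epsilon)t$.

**Part (ii).** Assume $\epsilon<1$ and put $\delta=(\epsilon/10)^2$. Let $k$ be the largest even integer at most $2/(Rt)$. For small $t$, this $k$ is large and $k\ge1/(Rt)$. Apply the construction of Section IV-A to a game from Lemma 1(ii).

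Use two classes for each coordinate, so that $C=RMk$. Let the global distribution be uniform, and set
$$p_v=\frac1C\Big[\mathbf 1+\frac{tRk}2\,(\xi_v,-\xi_v)\Big].$$
These are probability vectors, since $tRk/2\le1$. For a group of $n\le k$ devices, take $\alpha$ to be its indicator. Then
$$W(\Pi)=\frac{t\,\|P-Q\|_1}{Mn}=t\Big(1-\frac2{Mn}\sum_j\min(P_j,Q_j)\Big),\tag{2}$$
where $j$ ranges over the coordinates. Every device has WEMD $t$, and a game of value $1$ gives a balanced instance.

Suppose the value is at most $\delta^3$. Call a slot *heavy* if $m_u>\delta^{-1/2}$. There are at most $k\sqrt\delta$ heavy slots. Since the graph is complete bipartite, each slot has at most $2\sqrt\delta M$ tests whose other endpoint is heavy.

A test contributes at most the mass of either endpoint to the sum in (2). The tests with a heavy endpoint therefore contribute at most $2\sqrt\delta Mn$.

On the remaining tests, use $\min(P_j,Q_j)\le P_jQ_j$, which holds for nonnegative integers. Lemma 2, applied to the devices outside heavy slots, bounds their contribution by $3\delta M\cdot\delta^{-1/2}n$. Thus (2) gives
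$$W(\Pi)\ge(1-10\sqrt\delta)t=(1-\epsilon)t.$$

For fixed $\epsilon$ and $t$, the instance has length $N=O(|\Sigma|^3)$. It is built in time $O(|\Sigma|^{c_2})$ for an absolute constant $c_2$. With $c=c_1/(3R)$ and $t$ small, an $O(N^{c/t})$ algorithm would decide the game in time $O(|\Sigma|^{c_1k})$, contradicting Lemma 1(ii). ∎

## Appendix D: Proof of Theorem 4

There are at most $V^r$ groups or tuples to examine, each in polynomial time. Assume $k>r$. Let $x^*$ be the indicator of $\Pi^*$, and write $I^*=I(\Pi^*)$ and $\Gamma^*=\Gamma(\Pi^*)$.

For vectors $y$ vanishing where $\omega_c=0$, the AM–GM inequality and $\sum_c\omega_c\le G$ give
$$\|y\|_1\le\frac\theta2\|y\|_\omega^2+\frac G{2\theta}.\tag{3}$$

**A good guess exists.** Since $d_{v,c}\le\omega_c/k$,
$$\sum_{v\in\Pi^*}\|d_v\|_\omega^2\le I^*/k.\tag{4}$$
Draw $v_1,\dots,v_r$ independently and uniformly from $\Pi^*$. Then $\mathbb EA=D(x^*)$ and
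$$\mathbb E\|A-D(x^*)\|_\omega^2\le\frac kr\sum_{v\in\Pi^*}\|d_v\|_\omega^2\le\frac{I^*}r.$$
Fix a tuple with $\|A-D(x^*)\|_\omega^2\le I^*/r$.

**The relaxation has small value.** Since $x^*$ is integral,
$$A_c\min\Big(1,\sum_vz_{v,c}x_v^*\Big)=\min(A_c,S_c(x^*)).$$
The map $a\mapsto a-2\rho\min(a,s)$ is 1-Lipschitz. The first sum in $\Psi(x^*)$ is therefore at most $I^*-\rho\Gamma^*+\|A-D(x^*)\|_1$. By (3), (4) and $k>r$,
$$\min_{\mathcal X_k}\Psi\le\Psi(x^*)\le I^*-\rho\Gamma^*+\frac{3\theta I^*}{2r}+\frac G\theta.\tag{5}$$

**Rounding preserves the bound.** With $Z=\sum_vz_{v,c}x_v$, we have
$$(1-Z)_+\le\prod_v(1-z_{v,c}x_v)\le e^{-Z}\le1-\rho\min(1,Z).\tag{6}$$
The upper bound gives $\Phi\le\Psi$ on the cube.

Along $\mathbf 1_u-\mathbf 1_v$, the function $\Phi$ is a quadratic with leading coefficient
$$-2\sum_cA_cz_{u,c}z_{v,c}\prod_{l\ne u,v}(1-z_{l,c}x_l)-\theta\sum_{c:\omega_c>0}\frac{d_{u,c}d_{v,c}}{\omega_c}\le0 .$$
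Hence Step 3b never increases $\Phi$, and it ends at a group of size $k$.

At this group, $W\le\|S-A\|_1+\|D-A\|_1$. Since $A_cz_{v,c}\le s_{v,c}$,
$$|S_c-A_c|=S_c-A_c+2(A_c-S_c)_+\le S_c-A_c+2A_c(1-Z)_+.$$
The lower bound in (6), together with (3), now gives $W\le\Phi$. Step 3c changes $W$ by at most $2G/k\le2G/r$.

**The output is feasible.** Let $X_i=\sum_{v\le i}x_v$ be the prefix sums after Step 3a. While a prefix contains two fractional coordinates, Step 3b moves within it and preserves its sum. Afterwards, at most one of its coordinates can change. The rounded prefix sum is thus at most $\lceil X_i\rceil$.

If Step 3c makes no exchange, the group consists of the $k$ cheapest devices and is feasible. Otherwise it exchanges the first scheduled device $u$ for the last unscheduled device $v>u$. The new $i$-th prefix sum is:

- zero for $i<u$;
- at most $\lceil X_i\rceil-1$ for $u\le i<v$;
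- equal to $k-(V-i)$ for $i\ge v$.

In each case it is at most $X_i$. The bandwidth of $x$ equals $kB_V+\sum_{i<V}(B_i-B_{i+1})X_i$, which is nondecreasing in every prefix sum. The group therefore uses bandwidth at most $B$.

**Total error.** By (5), the choice of parameters and $\Gamma^*\le I^*$,
$$\begin{aligned}W(\Pi)-\Big[I^*-\Big(1-\frac1e\Big)\Gamma^*\Big]&\le\frac\epsilon4\Gamma^*+\frac\epsilon4I^*+\frac{6G}{\epsilon r}+\frac{2G}r\\&\le\frac\epsilon2I^*+\frac\epsilon2tG.\qquad∎\end{aligned}$$

## Appendix E: Proof of Proposition 1

Let $\Pi^*$ be an optimal group of size $k$, and assume $m=|\Pi\setminus\Pi^*|\ge1$. Let $s,s^*,a,a^*$ be the sums of $g_v$ over $\Pi$, $\Pi^*$, $\Pi\setminus\Pi^*$ and $\Pi^*\setminus\Pi$, respectively. Put $y=s^*-s=a^*-a$.

Average the inequality $\|s-g_u+g_v\|^2\ge\|s\|^2$ over $u\in\Pi\setminus\Pi^*$ and $v\in\Pi^*\setminus\Pi$. Using $-\langle a,a^*\rangle\le\|y\|^2/4$, we get
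$$0\le\frac2m\langle s,y\rangle+2\zeta^2+\frac{\|y\|^2}{2m^2}.$$
Since $2\langle s,y\rangle=\|s^*\|^2-\|s\|^2-\|y\|^2$, this becomes
$$\|s\|^2-\|s^*\|^2+\Big(1-\frac1{2m}\Big)\|y\|^2\le2m\zeta^2 .$$
Let $h=\|s\|-\|s^*\|\ge0$. Both $\|s\|^2-\|s^*\|^2$ and $\|y\|^2$ are at least $h^2$. Hence
$$h^2\le\frac{4m^2}{4m-1}\zeta^2\le(k+1)\zeta^2.$$
Taking square roots and dividing by $k$ proves the claim. ∎
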